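\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\rII}{\mathrm{II}}
\newcommand{\rIII}{\mathrm{III}}
\newcommand{\rIV}{\mathrm{IV}}
\newcommand{\lmax}{\overline\lambda}
\newcommand{\lmin}{\underline\lambda}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hO}{\widehat\Omega}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\hD}{\widehat D}

\title{Two-Way Clustered Quantile Regression with Unequal Rates:\\ A Sharp Threshold for Wald Inference and Rate-Optimal Intervals beyond It}
\author{Claude}
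\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers linear quantile regression on a $G\times H$ clustered array when different contrasts of the coefficients converge at different rates. Hounyo and Lin justify the two-way cluster-robust Wald statistic in Gaussian regimes when the condition number $\kappa$ of the score variance is bounded. We show that $\kappa=o(\min\{G,H\})$ suffices and that this order is sharp. We then give a confidence interval that is asymptotically valid for every $\kappa$, in Gaussian and non-Gaussian regimes. It reduces to the Wald interval in Gaussian regimes below the threshold, up to logarithmic margins. Under smoothness conditions, its length has optimal order for every contrast and along every sequence of data-generating processes: no interval that is honest for the quantile regression coefficient shrinks faster. We characterize the optimal rate and show that it can be much slower than the sandwich standard deviation.
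\end{abstract}

\section{Introduction}

Quantile regression (QR; Koenker and Bassett, 1978) is often run on data indexed by two kinds of clusters, such as states and years. Shocks shared within a row or a column reduce the information in such a sample, and they need not reduce it equally for all coefficients. Suppose that a regressor is assigned independently across the cells of a $G\times H$ array and that the errors contain row effects. Then the average score has variance of order $1/G$ in one direction and $1/(GH)$ in another. The researcher usually does not know which directions are fast.

Hounyo and Lin (2026a), henceforth HL, study a two-way cluster-robust variance estimator (CRVE) for QR under two restrictions. Their Assumption 2 makes all directions converge at one rate, and they state that it can be weakened but not dropped. Their Assumption 5 rules out a non-Gaussian score. This paper finds how far the first restriction can be weakened for their procedure, and gives a rate-optimal procedure that needs neither.

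The obstacle is that errors in slow directions contaminate fast ones. Let $R=\min\{G,H\}$. The Jacobian of the score fluctuates by $R^{-1/2}$, and the product of this fluctuation with the error in a slow coefficient may exceed the entire linear term of a fast contrast. The sandwich formula then misses even the order of the estimation error. Moreover, the score variance can change by an unbounded factor within the confidence region.

Our first result concerns Wald inference. Let $\kappa$ be the condition number of the variance of the average score. HL's assumptions imply $\kappa=O(1)$. We obtain their conclusions under $\kappa=o(R)$ (Theorems \ref{thm:clt} and \ref{thm:crve}), and show that they can fail when $\kappa/R$ tends to an arbitrarily small positive constant (Proposition \ref{prop:sharp}).

Our main result has no restriction on $\kappa$ or on the interaction between rows and columns. We give an interval that is asymptotically valid in all these regimes (Theorem \ref{thm:valid}) and optimal instance by instance (Theorem \ref{thm:opt}). If any honest interval has length $O_P(\delta)$ for a given contrast along a given sequence of data-generating processes (DGPs), then so does ours. The competitor may even be designed for that sequence. The proof does not expand the estimator. It shows that the values retained by a score test are true coefficients of DGPs that cannot be consistently distinguished from the actual one.

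Several lines of work are related. Menzel (2021) describes the non-Gaussian limits of two-way means, and Chiang and Sasaki (2023) give conditions under which the interaction term is still Gaussian. Davezies et al.\ (2025) point out that a slow coefficient can enter the limit of a fast one through a quadratic term. Hounyo and Lin (2026b) show that this can prevent uniform estimation of the law of a contrast. They also propose a singular-value diagnostic and a conservative bootstrap for means, extended to GMM contrasts under further sufficient conditions. Hounyo et al.\ (2026) obtain exact coverage for smooth GMM with unequal rates by random matching, at the cost of intervals that can be longer than the full-array standard deviation by a diverging factor. We allow conservative coverage and lose nothing in rate. For grouped data, Melly and Pons (2025) adapt to unequal rates with a two-step quantile estimator.

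Some of our tools are borrowed. Score inversion goes back to Anderson and Rubin (1949) and Stock and Wright (2000); Chiang et al.\ (2021) give an empirical likelihood counterpart for arrays. Wald statistics of singular hypotheses are studied by Drton and Xiao (2016). Moduli of continuity as benchmarks are due to Donoho and Liu (1991) and, for the local length of intervals, Cai et al.\ (2013). We claim no novelty for conservative inference on a mean under interaction. The contributions are the sharp threshold and the optimality theorem.

Section \ref{sec:model} gives the model and limit theory, Section \ref{sec:crve} treats the CRVE, Section \ref{sec:ci} presents the intervals, and Section \ref{sec:concl} concludes. Proofs are in the Appendix.

\section{Two-Way Clustering in Quantile Regression}\label{sec:model}

\subsection{Model Setting}

We observe $(y_{gh},X_{gh})\in\mathbb R\times\mathbb R^d$ for $g\le G$ and $h\le H$, and put $n=GH$. The dimension $d$ and the index $\tau\in(0,1)$ are fixed. Limits are taken along an arbitrary sequence of sizes and DGPs with $R\to\infty$. The results are therefore uniform over classes on which the assumptions hold uniformly. The letter $C$ denotes constants that do not change along the sequence, and $\preceq$ is the positive semidefinite order. A contrast $c\in\mathbb R^d\setminus\{0\}$ is nonrandom and may vary along the sequence.

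\begin{assumption}[Aldous--Hoover--Kallenberg representation]\label{as:ahk}
$(y_{gh},X_{gh})=\Gamma(U_g,V_h,W_{gh})$, where all $U_g,V_h,W_{gh}$ are independent and uniform on $[0,1]$, and the measurable map $\Gamma$ may depend on $(G,H)$.
\end{assumption}

Let $\hb$ minimize $\sum_{g,h}\rho_\tau(y_{gh}-X_{gh}^\top\beta)$ over $\mathbb R^d$, where $\rho_\tau(u)=u(\tau-\one\{u\le0\})$. Define
\[
\psi_{gh}(\beta)=X_{gh}\bigl(\tau-\one\{y_{gh}\le X_{gh}^\top\beta\}\bigr),\qquad m(\beta)=E\psi_{gh}(\beta),\qquad \Omega(\beta)=\Var\bar\psi(\beta).
\]
For a function $q_{gh}$ of $(U_g,V_h,W_{gh})$, the symbols $\bar q$, $\bar q_{g\cdot}$ and $\bar q_{\cdot h}$ denote its array, row and column averages. We drop the indices of a generic cell. The orthogonal components of $q$ are
\begin{gather*}
q^{(\rI)}=E(q\mid U)-Eq,\qquad q^{(\rII)}=E(q\mid V)-Eq,\\
q^{(\rIII)}=E(q\mid U,V)-Eq-q^{(\rI)}-q^{(\rII)},\qquad q^{(\rIV)}=q-E(q\mid U,V).
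\end{gather*}

\subsection{Asymptotic Distribution}

\begin{assumption}[Moments and densities]\label{as:mom}
(i) $m(\beta_0)=0$ and $E(\|X\|^5\mid U,V)\le C$. (ii) The error $e=y-X^\top\beta_0$ has a conditional density $f(\cdot\mid X,U,V)\le C$. (iii) The density $f_{e|X}(\cdot\mid X)$ has two derivatives bounded by $C$. (iv) $D:=E[f_{e|X}(0\mid X)XX^\top]\succeq I/C$.
\end{assumption}

Part (i) says that $\beta_0$ is the population QR coefficient; the conditional quantile need not be linear. Write $\Psi=\psi(\beta_0)$, $\sigma_j^2=\Var\Psi^{(j)}$, and
\[
\Omega=\Omega(\beta_0)=n^{-1}\bigl(H\sigma_\rI^2+G\sigma_\rII^2+\sigma_\rIII^2+\sigma_\rIV^2\bigr),\qquad \Sigma=D^{-1}\Omega D^{-1}.
\]
The same decomposition at $\beta$ gives $\Var\psi(\beta)/n\preceq\Omega(\beta)\preceq\Var\psi(\beta)/R$. Also $E\psi(\beta)\psi(\beta)^\top\succeq\min\{\tau,1-\tau\}^2EXX^\top\succeq I/C$. Hence, for $\beta$ in a fixed small ball around $\beta_0$,
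\begin{equation}\label{eq:floor}
(Cn)^{-1}I\preceq\Omega(\beta)\preceq CR^{-1}I.
\end{equation}

\begin{assumption}[Lyapunov condition]\label{as:lyap}
$L(\beta_0)\to0$, where
\[
L(\beta)=G^{-3}E\|\Omega(\beta)^{-1/2}\psi^{(\rI)}(\beta)\|^4+H^{-3}E\|\Omega(\beta)^{-1/2}\psi^{(\rII)}(\beta)\|^4 .
\]
\end{assumption}

Let $\lmax$ and $\lmin$ be the extreme eigenvalues of $\Omega$. Two numbers describe the regime:
\[
\kappa=\lmax/\lmin,\qquad \eta=n^{-1/2}\sup E\bigl[u^\top\Omega^{-1/2}\Psi^{(\rIII)}\,p(U)q(V)\bigr]\in[0,1].
\]
The supremum is over unit vectors $u$ and functions with $Ep^2=Eq^2=1$. Thus $\kappa$ measures how unequal the rates are, and can be of order $\max\{G,H\}$. The number $\eta$ is the operator norm of the standardized interaction.

\begin{theorem}\label{thm:clt}
Under Assumptions \ref{as:ahk} and \ref{as:mom}, $\hb-\beta_0=O_P(\lmax^{1/2})$ and
\begin{equation}\label{eq:bah}
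\hb-\beta_0=D^{-1}\bar\Psi+O_P\bigl((\lmax/R)^{1/2}\bigr)+o_P(n^{-1/2}).
\end{equation}
If also Assumption \ref{as:lyap} holds, $\eta\to0$ and $\kappa=o(R)$, then $\Sigma^{-1/2}(\hb-\beta_0)\overset d\to\mathcal N(0,I)$.
\end{theorem}

HL's Assumption 2 bounds the condition number of each nonzero $\sigma_j^2$, which forces $\kappa=O(1)$. Since $\eta^2\le\|\sigma_\rIII^2\|/(n\lmin)$, their Assumption 5 then gives $\eta\to0$. Their Assumption 3(ii) implies Assumption \ref{as:lyap}, and their Assumption 4 on exact fits is not needed here.

\begin{remark}
HL bound the density given $(X,U,V)$ only when they turn to variance estimation. Some condition of this kind is also needed in their Theorem 2.1. Take $X=1$, $\tau=1/2$, $n$ odd and $G=o(H)$. Put $A_{gh}=(U_g+W_{gh}/n)\bmod1$, and let $y_{gh}$ be $\Phi^{-1}((1+A_{gh})/2)$ times an independent random sign. Then $y_{gh}\sim\mathcal N(0,1)$, the scores are i.i.d.\ and there are no ties, so their Assumptions 1--5 hold. But $|\hb|\ge\min A_{gh}$, and $P(\min A_{gh}\le xn^{-1/2})\le G(xn^{-1/2}+n^{-1})\to0$ for each $x$. Thus $\sqrt n|\hb|$ diverges.
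\end{remark}

\section{Cluster-Robust Variance Estimator}\label{sec:crve}

\subsection{Estimating $D$}

As in HL, we use Powell's (1991) estimator with a nonrandom bandwidth $\ell$:
\[
\hD=(2n\ell)^{-1}\sum_{g,h}\one\{|y_{gh}-X_{gh}^\top\hb|\le\ell\}X_{gh}X_{gh}^\top .
\]

\begin{theorem}\label{thm:D}
Under Assumptions \ref{as:ahk} and \ref{as:mom}, if $\ell\to0$ and $\ell\ge R^{-1/2}/C$, then $\hD-D=O_P(R^{-1/2}+\ell^2)$.
\end{theorem}

The general bound in HL's Theorem 3.1(1) has $(R\ell)^{-1/2}$ in place of $R^{-1/2}$. The sharper rate matters because the sandwich can magnify this error by $\kappa^{1/2}$.

\subsection{Validity of the CRVE and Its Limit}

Define
\[
\hO_1(\beta)=G^{-2}\sum_g\bar\psi_{g\cdot}\bar\psi_{g\cdot}^\top,\qquad
\hO_2(\beta)=H^{-2}\sum_h\bar\psi_{\cdot h}\bar\psi_{\cdot h}^\top,\qquad
\hO_3(\beta)=n^{-2}\sum_{g,h}\psi_{gh}\psi_{gh}^\top,
\]
with all scores evaluated at $\beta$. The estimator of Cameron et al.\ (2011) is $\hO=\hO_1+\hO_2-\hO_3$, and HL's CRVE is $\hS=\hD^{-1}\hO(\hb)\hD^{-1}$.

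\begin{theorem}\label{thm:crve}
Let Assumptions \ref{as:ahk}--\ref{as:lyap} hold, $\ell\ge R^{-1/2}/C$, $\eta\to0$ and $\kappa(R^{-1}+\ell^4)\to0$. Then $\Sigma^{-1/2}\hS\Sigma^{-1/2}\overset P\to I$ and
\[
\hS^{-1/2}(\hb-\beta_0)\overset d\to\mathcal N(0,I),\qquad \frac{c^\top(\hb-\beta_0)}{(c^\top\hS c)^{1/2}}\overset d\to\mathcal N(0,1).
\]
\end{theorem}

This contains HL's Theorem 3.2, with their bounds read as uniform. They bound $f(e\mid X,U,V)$ only near $e=0$. That is enough under their restriction $\|X\|\le CR^{1/8}$, because our proof uses the bound only for $|e|\le\ell+O(R^{-1/2})\|X\|$.

From now on we take
\begin{equation}\label{eq:band}
R^{-1/2}/C\le\ell\le CR^{-1/4},
\end{equation}
so that the requirement on $\kappa$ is $\kappa=o(R)$. It cannot be improved, whatever the shape of the array.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $\tau=1/2$, $d\ge2$ and $G\le H$. Fix $\gamma>0$ with $16(d-1)\gamma G\le H$. There are correctly specified DGPs satisfying Assumptions \ref{as:ahk}--\ref{as:lyap}, with $\eta=0$ and $\kappa/R\to\gamma$, and a fixed $c$, such that
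\begin{gather*}
(\hb-\beta_0)^\top\Sigma^{-1}(\hb-\beta_0)\overset d\to Q+(N+aQ)^2,\\
(\hb-\beta_0)^\top\hS^{-1}(\hb-\beta_0)\overset d\to Q+(N-aQ)^2,\qquad
\frac{c^\top(\hb-\beta_0)}{(c^\top\hS c)^{1/2}}\overset d\to\frac{N+aQ}{(1+4a^2Q)^{1/2}}.
\end{gather*}
Here $a=\sqrt\gamma/(2d)$, and $Q\sim\chi^2_{d-1}$ and $N\sim\mathcal N(0,1)$ are independent.
\end{proposition}

Given $Q$, the variable $(N\pm aQ)^2$ is noncentral chi-squared. So the Wald ellipsoid undercovers for every $\gamma>0$, and its limiting coverage tends to zero as $\gamma\to\infty$. In the same limit the coverage of the 95\% Wald interval tends to $P(\chi^2_{d-1}\le4z_{0.975}^2)$, which is about $0.30$ for $d=20$. In particular, for the median and $d\ge2$, the normal limits in Theorems \ref{thm:clt} and \ref{thm:crve} hold for all DGPs with $\eta\to0$ and $\kappa\le\kappa^*_{GH}$ if and only if $\kappa^*_{GH}=o(R)$.

\section{Rate-Optimal Confidence Intervals}\label{sec:ci}

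\subsection{Construction and Validity}

Fix $\alpha\in(0,1/2)$, let $z=z_{1-\alpha/2}$, and put $\hO_+=\hO_1+\hO_2+\hO_3$. Define the score sets
\[
\mathcal C^\circ=\{\beta:\bar\psi(\beta)\bar\psi(\beta)^\top\preceq\chi^2_{d,1-\alpha}\hO(\beta)\},\qquad
\mathcal C_K=\{\beta:\bar\psi(\beta)\bar\psi(\beta)^\top\preceq K\hO_+(\beta)\}.
\]
We use two diagnostics. Let $\widehat\kappa$ be the condition number of $\hO_+(\hb)$. For each $j\le d$, arrange the $j$th coordinates of $n^{-1}\hO_+(\beta)^{-1/2}\psi_{gh}(\beta)$ in a $G\times H$ matrix, and let $\widehat\eta(\beta)$ be the largest operator norm of these $d$ matrices. The second diagnostic is in the spirit of Hounyo and Lin (2026b). Our confidence set is
\[
\widehat{\mathcal C}=\mathcal C^\circ\cup\{\beta\in\mathcal C_{3d/\alpha}:\widehat\eta(\beta)>1/\log R\},
\]
and our interval for $c^\top\beta_0$ is
\[
\widehat I(c)=\begin{cases}
\bigl[c^\top\hb\pm z(c^\top\hS c)^{1/2}\bigr]&\text{if }\max\{\widehat\kappa/R,\widehat\eta(\hb)\}\le1/\log R,\\[2pt]
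\text{the convex hull of }\{c^\top\beta:\beta\in\widehat{\mathcal C}\}&\text{otherwise.}
\end{cases}
\]
If a required inverse or square root does not exist, we report the whole space. This has vanishing probability.

\begin{theorem}\label{thm:valid}
Let Assumptions \ref{as:ahk}--\ref{as:lyap} and \eqref{eq:band} hold.
\begin{enumerate}
\item[(1)] With no restriction on $\kappa$, $\eta$ or $G/H$,
\[
\liminf P(\beta_0\in\widehat{\mathcal C})\ge1-\alpha,\qquad \liminf P\bigl(c^\top\beta_0\in\widehat I(c)\bigr)\ge1-\alpha .
\]
\item[(2)] If $\eta\log^2R\to0$, then $P(\beta_0\in\widehat{\mathcal C})\to1-\alpha$, whatever $\kappa$ is. If also $\kappa=o(R/\log R)$, then $\widehat I(c)$ is the Wald interval with probability tending to one.
\end{enumerate}
\end{theorem}

Every fixed DGP that satisfies HL's assumptions has $\kappa=O(1)$ and $\eta=O(R^{-1/2})$. For such DGPs nothing is lost asymptotically relative to their interval.

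\subsection{Optimality}

\begin{assumption}[Smoothness]\label{as:smooth}
For some integer $s\ge2$: (i) $\|X\|\le C$, and $f(\cdot\mid X,U,V)$ has $s$ derivatives bounded by $C$; (ii) $\max\{G,H\}\le CR^{s+1}$; (iii) $\sup_{\|\beta-\beta_0\|\le MR^{-1/2}}L(\beta)\to0$ for every $M$.
\end{assumption}

With enough smoothness, any polynomial relation between $G$ and $H$ is allowed. Part (iii) is automatic when $\Gamma$ is fixed (Lemma \ref{lem:contain}).

Call a possibly randomized interval for $c^\top\beta_0$ \emph{honest} if, for some $\alpha'<1/2$, its lower limiting coverage is at least $1-\alpha'$ along every sequence of DGPs satisfying Assumptions \ref{as:ahk}--\ref{as:smooth}. Define
\begin{gather*}
\mathcal B_M=\bigl\{\beta:\|\beta-\beta_0\|\le MR^{-1/2},\ \|\Omega(\beta)^{-1/2}m(\beta)\|\le M\bigr\},\\
\omega_M(c)=\sup_{\beta\in\mathcal B_M}|c^\top(\beta-\beta_0)| .
\end{gather*}

\begin{theorem}\label{thm:opt}
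Fix a sequence of DGPs satisfying Assumptions \ref{as:ahk}--\ref{as:smooth} and a sequence of contrasts $c$, and let \eqref{eq:band} hold. For any positive nonrandom sequence $\delta=\delta_{GH}$, the following are equivalent along this sequence.
\begin{enumerate}
\item[(a)] Some honest interval has length $O_P(\delta)$.
\item[(b)] $\omega_M(c)=O(\delta)$ for every $M$.
\item[(c)] $\sup_{\vartheta\in\widehat I(c)}|\vartheta-c^\top\beta_0|=O_P(\delta)$.
\end{enumerate}
All three hold for
\begin{equation}\label{eq:rate}
\delta=(c^\top\Sigma c)^{1/2}+\|c\|(\lmax/R)^{1/2}.
\end{equation}
\end{theorem}

If $\kappa=O(R)$, and in particular whenever $G\asymp H$, the second term in \eqref{eq:rate} is at most of the order of the first. Every contrast then gets an interval of length $O_P((c^\top\Sigma c)^{1/2})$, although its estimator may be neither asymptotically linear nor normal. For larger $\kappa$ the second term cannot be dropped. Appendix \ref{app:prop} gives a fixed DGP with $c^\top\Sigma c\asymp1/(GH)$ whose optimal length has order $1/G$ when $G=o(H)$.

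\begin{remark}
Honesty includes DGPs with a nonlinear conditional quantile. We make no claim about procedures whose validity relies on linearity. If $X$ takes exactly $d$ linearly independent values, the distinction disappears: the model is then always correctly specified, and the DGPs used in the proof keep the support of $X$.
\end{remark}

\section{Conclusion}\label{sec:concl}

In Gaussian regimes, the two-way CRVE for quantile regression tolerates a condition number of order $o(\min\{G,H\})$, and in the worst case no more. Beyond this threshold, and in non-Gaussian regimes, score inversion gives valid intervals with the best attainable rate for each contrast.

The optimality concerns rates and not constants. Projection is conservative, and the critical value $3d/\alpha$ is crude. Particular designs above the threshold may still admit Wald inference. We have not studied finite-sample performance.

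\appendix

\section{Proof of Theorem \ref{thm:clt}}

The lemmas used below are in Appendix \ref{app:lem}. Throughout, $S=\Omega^{-1/2}\bar\Psi$. We write $A\asymp_P\Omega$ when $\Omega^{-1/2}A\Omega^{-1/2}$ and its inverse are $O_P(1)$.

\begin{proof}
We have $\bar\Psi=O_P(\lmax^{1/2})$. Apply Lemma \ref{lem:local}(d) with $r=M\lmax^{1/2}$. For large $M$, with limiting probability close to one, $-t^\top\bar\psi(\beta_0+t)>0$ on $\|t\|=r$. Since $-\bar\psi$ is a subgradient of the averaged convex objective, the objective increases strictly along each ray outside this sphere. Thus $\hb-\beta_0=O_P(\lmax^{1/2})$.

Given all $X$, $U$ and $V$, the outcomes are independent and have densities. An exact fit of $d+1$ observations would impose a nontrivial linear relation on their outcomes, so almost surely at most $d$ residuals vanish. The subgradient condition gives
\begin{equation}\label{eq:foc}
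\|\bar\psi(\hb)\|\le d\max_{g,h}\|X_{gh}\|/n=O_P(n^{-4/5}).
\end{equation}
Lemma \ref{lem:local}(a) now yields \eqref{eq:bah}. By \eqref{eq:floor},
\[
\Omega^{-1/2}D(\hb-\beta_0)=S+O_P\bigl((\kappa/R)^{1/2}\bigr)+o_P(1).
\]
The matrix $\Omega^{-1/2}D\Sigma^{1/2}$ is nonrandom and orthogonal, so Lemma \ref{lem:score}(b) completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:D}}\label{app:D}

\begin{proof}
Fix an entry $(i,j)$ and put $K_t=(2\ell)^{-1}X_iX_j\one\{|e-X^\top t|\le\ell\}$. By Theorem \ref{thm:clt} it suffices to work uniformly over $\|t\|\le r=MR^{-1/2}$. Note that $r=O(\ell)$.

Since $|E(K_0\mid U,V)|\le C$ and $EK_0^2\le C/\ell$, the first three components of $\bar K_0$ are $O_P(R^{-1/2})$ and the fourth is $O_P((n\ell)^{-1/2})$. Lemma \ref{lem:max} applies to $K_t-K_0$ with $B=C/\ell$ and envelope $F=\ell^{-1}\|X\|^2\one\{|e|\le\ell+r\|X\|\}$, for which $EF^2=O(1/\ell)$. So the same two bounds hold for $\bar K_t$, uniformly in $t$. Here $(n\ell)^{-1/2}=O(R^{-3/4})$. Finally,
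\[
EK_t=E\Bigl[X_iX_j\,\tfrac12\int_{-1}^1f_{e|X}(X^\top t+\ell v\mid X)\,dv\Bigr]=D_{ij}+O(r+\ell^2).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:crve}}

\begin{proof}
Suppose at first only that $\kappa=o(R)$. By Lemmas \ref{lem:local}(a),(c) and \ref{lem:score}(a), every random $t=O_P(\lmax^{1/2})$ satisfies, for $j=1,2,3$,
\begin{equation}\label{eq:below}
\begin{gathered}
\Omega^{-1/2}\bar\psi(\beta_0+t)=S-\Omega^{-1/2}Dt+o_P(1),\\
\Omega^{-1/2}\{\hO_j(\beta_0+t)-\hO_j(\beta_0)\}\Omega^{-1/2}=o_P(1).
\end{gathered}
\end{equation}
With $\eta\to0$, Lemma \ref{lem:score}(b) gives $\Omega^{-1/2}\hO(\hb)\Omega^{-1/2}\overset P\to I$. By Theorem \ref{thm:D},
\[
\|\Omega^{-1/2}D\hD^{-1}\Omega^{1/2}-I\|\le\kappa^{1/2}\|D\hD^{-1}-I\|=o_P(1).
\]
Hence $\Omega^{-1/2}D\hS D\Omega^{-1/2}\overset P\to I$, which is equivalent to the first claim. The limit of the $t$-ratio follows from Theorem \ref{thm:clt}.

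For the vector statistic we need $\hS^{-1/2}\Sigma^{1/2}\overset P\to I$; compare Mathias (1997). Put $A=\Sigma^{1/2}$ and $B=\hS^{1/2}$, and let $Bu=bu$ and $Av=av$. The identity $B(B-A)+(B-A)A=\hS-\Sigma$ gives
\[
u^\top(I-B^{-1}A)v=\frac a{a+b}\,u^\top B^{-1}(\hS-\Sigma)A^{-1}v .
\]
Summing squares over the two eigenbases, we get $\|I-B^{-1}A\|_F\le\|B^{-1}A\|\,\|A^{-1}\hS A^{-1}-I\|_F=o_P(1)$.
\end{proof}

\section{Proof of Theorem \ref{thm:valid}}\label{app:valid}

\begin{proof}
Pass to a subsequence on which $\eta\to\eta_\infty$ and $\kappa/R\to\gamma\in[0,\infty]$. Let $\widetilde\eta$ be as in Lemma \ref{lem:score}. Whenever $\hO_+(\beta)\asymp_P\Omega$, each of $\widehat\eta(\beta)$ and $\widetilde\eta(\beta)$ is at most $O_P(1)$ times the other.

If $\eta_\infty=0$, Lemma \ref{lem:score}(b) gives $P(\beta_0\in\mathcal C^\circ)\to1-\alpha$. If $\eta_\infty>0$, parts (a) and (c) of that lemma give $P(\widehat\eta(\beta_0)>1/\log R)\to1$ and $\liminf P(\beta_0\in\mathcal C_{3d/\alpha})\ge1-\alpha$. This proves (1) for $\widehat{\mathcal C}$. For the interval we distinguish three cases.

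\emph{Case 1: $\gamma>0$.} Write $\hO_+=AA^\top$ with $A=[A_1,A_2,A_3]$ from Lemma \ref{lem:local}(c). The singular values of $A(\hb)$ and $A(\beta_0)$ differ by $O_P((\lmax/R)^{1/2})+o_P(n^{-1/2})$. Since $\hO_+(\beta_0)\asymp_P\Omega$ and $\lmin=O(\lmax/R)$,
\[
\lmax/\lambda_{\max}(\hO_+(\hb))=O_P(1),\qquad \lambda_{\min}(\hO_+(\hb))=O_P(\lmax/R).
\]
Thus $R/\widehat\kappa=O_P(1)$. The Wald branch has vanishing probability, and coverage follows from that of $\widehat{\mathcal C}$.

When $\gamma=0$, \eqref{eq:below} gives $\hO_+(\hb)\asymp_P\Omega$. Bounding an operator norm by a Frobenius norm and using Lemma \ref{lem:local}(b) and \eqref{eq:floor}, we also have
\begin{equation}\label{eq:etahat}
\widetilde\eta(\hb)=\widetilde\eta(\beta_0)+O_P(R^{-1/4}).
\end{equation}

\emph{Case 2: $\gamma=0$ and $\eta_\infty>0$.} By \eqref{eq:etahat} and Lemma \ref{lem:score}(c), $1/\widehat\eta(\hb)=O_P(1)$. Again the Wald branch has vanishing probability.

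\emph{Case 3: $\gamma=\eta_\infty=0$.} Both branches may occur, so we show that they cover on a common event. Let $u=\Omega^{1/2}D^{-1}c/(c^\top\Sigma c)^{1/2}$, a unit vector. The $t$-ratio equals $u^\top S+o_P(1)$. Put $t=D^{-1}\Omega^{1/2}(I-uu^\top)S$. Then $c^\top t=0$. By \eqref{eq:below} and Lemma \ref{lem:score}(b), $\hO(\beta_0+t)$ is positive definite with probability tending to one, and
\[
\bar\psi(\beta_0+t)^\top\hO(\beta_0+t)^{-1}\bar\psi(\beta_0+t)=(u^\top S)^2+o_P(1).
\]
Since $z^2\le\chi^2_{d,1-\alpha}$, both branches contain $c^\top\beta_0$ when $|u^\top S|\le z-o_P(1)$. This event has limiting probability $1-\alpha$.

For (2), Lemma \ref{lem:score}(c) gives $\widehat\eta(\beta_0)=o_P(1/\log R)$, so $\widehat{\mathcal C}$ and $\mathcal C^\circ$ have the same limiting coverage. If also $\kappa=o(R/\log R)$, then $\widehat\kappa=O_P(\kappa)$, and \eqref{eq:etahat} gives $\widehat\eta(\hb)=o_P(1/\log R)$.
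\end{proof}

\section{Proof of Theorem \ref{thm:opt}}

\begin{proof}
\emph{(a) implies (b).} Choose $\beta_1\in\mathcal B_M$ with $|c^\top(\beta_1-\beta_0)|\ge\omega_M(c)/2$, and take the path $(P_\pi,\beta_\pi)$ of Lemma \ref{lem:tilt}. Let $I^*$ be the interval in (a), with level $1-\alpha'$. By \eqref{eq:chi} there is a fixed integer $J$ such that $P_\pi$ and $P_{\pi'}$ are within $(1-2\alpha')/2$ in total variation when $\pi=j/J$ and $\pi'=(j+1)/J$. Honesty at $\pi$ and $\pi'$ gives
\[
\liminf P_\pi\bigl(c^\top\beta_\pi\in I^*,\ c^\top\beta_{\pi'}\in I^*\bigr)\ge(1-2\alpha')/2 .
\]
By \eqref{eq:chi} and Cauchy--Schwarz, $P_\pi(A)^2\le e^CP_0(A)$ for every event $A$. Hence, under the actual law $P_0$, the length of $I^*$ is at least $|c^\top(\beta_{\pi'}-\beta_\pi)|$ with probability bounded away from zero. So $|c^\top(\beta_{\pi'}-\beta_\pi)|=O(\delta)$. Summing over $j<J$ gives (b).

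\emph{(b) implies (c).} Since $\hO\preceq\hO_+$ and $\chi^2_{d,1-\alpha}\le d/\alpha$, we have $\widehat{\mathcal C}\subset\mathcal C_{3d/\alpha}$. Lemma \ref{lem:contain} therefore handles the projection branch. Arguing along subsequences, the Wald branch matters only in Case 3 of Appendix \ref{app:valid}. Its endpoints are $c^\top\beta_\pm$, where $\beta_\pm=\hb\pm z\hS c/(c^\top\hS c)^{1/2}$. In that case $\Sigma^{-1/2}(\beta_\pm-\beta_0)=O_P(1)$ by Theorems \ref{thm:clt} and \ref{thm:crve}. By \eqref{eq:below}, $\Omega^{-1/2}\bar\psi(\beta_\pm)=O_P(1)$ and $\hO_+(\beta_\pm)\asymp_P\Omega$. So $\beta_\pm\in\mathcal C_K$ with limiting probability close to one for large $K$, and Lemma \ref{lem:contain} applies again.

\emph{(c) implies (a).} The interval $\widehat I(c)$ is honest by Theorem \ref{thm:valid}.

\emph{The bound \eqref{eq:rate}.} Let $\beta=\beta_0+t\in\mathcal B_M$, and allow $C$ to depend on $M$. Orthogonality of the components gives $\|\Var\{\bar\psi(\beta)-\bar\Psi\}\|\le C(\|t\|^2/R+1/n)$. Also $m(\beta)=-Dt+O(\|t\|^2)$ and $|u^\top m(\beta)|\le M(u^\top\Omega(\beta)u)^{1/2}$. With \eqref{eq:floor}, these imply
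\[
|u^\top Dt|\le C\bigl\{(u^\top\Omega u)^{1/2}+\|u\|\,\|t\|R^{-1/2}\bigr\}\qquad\text{for all }u.
\]
Taking $u=t$ gives $\|t\|\le C\lmax^{1/2}$ for large $R$. Taking $u=D^{-1}c$ then gives (b) for the sequence \eqref{eq:rate}.
\end{proof}

\section{Technical Lemmas}\label{app:lem}

Assumptions \ref{as:ahk} and \ref{as:mom} are in force throughout.

\begin{lemma}[Maximal inequalities]\label{lem:max}
Let $q_t$, $\|t\|\le r$, be real functions of $(U,V,W)$, jointly measurable in $t$ and their arguments, with $q_0=0$.
\begin{enumerate}
\item[(a)] If $|E(q_t-q_{t'}\mid U,V)|\le B\|t-t'\|$, then $E\sup_t|\bar q_t^{(j)}|\le CBrN_j^{-1/2}$, where $N_\rI=G$, $N_\rII=H$ and $N_\rIII=n$.
\item[(b)] If the class is VC-subgraph with bounded index and envelope $F$, then $E\sup_t|\bar q_t^{(\rIV)}|^2\le CEF^2/n$ and $E\sup_t|\bar q_{t,g\cdot}-E(q_t\mid U_g)|^2\le CEF^2/H$. The analogous bound holds for columns.
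\end{enumerate}
\end{lemma}

\begin{proof}
(a) The increments of each of the three components are bounded by $4B\|t-t'\|$. The Marcinkiewicz--Zygmund inequality bounds the $L^{2d}$ norm of $\bar q_t^{(j)}-\bar q_{t'}^{(j)}$ by $CB\|t-t'\|N_j^{-1/2}$. For $j=\rIII$ it is applied twice: over $g$ given all $V_h$, and then over $h$ given $U_g$. Chaining in $L^{2d}$ (van der Vaart and Wellner, 1996, Theorem 2.2.4) bounds the expected supremum by $CBN_j^{-1/2}\int_0^{2r}(r/x)^{1/2}dx$.

(b) The summands are independent given all $U_g,V_h$ in the first bound, and given $U_g$ in the second. Symmetrize conditionally. The covering number of the class at radius $x\|F\|$ in any empirical $L^2$ norm is at most $Cx^{-C}$ (ibid., Theorem 2.6.7). Dudley's bound therefore shows that, given the data, the supremum of the Rademacher sum has second moment at most $C\sum F^2$. Take expectations.
\end{proof}

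We apply (b) to indicators of half-spaces or slabs in $(e,X)$, after adding a fixed function and multiplying by a fixed function. These classes are VC-subgraph with bounded index (ibid., Lemmas 2.6.15--2.6.18).

\begin{lemma}[Local expansions]\label{lem:local}
Let $r=O(R^{-1/2})$ be nonrandom and $\Delta(t)=\psi(\beta_0+t)-\Psi$. Statements (a)--(c) hold uniformly over $\|t\|\le r$.
\begin{enumerate}
\item[(a)] $\bar\Delta^{(\rIV)}(t)=o_P(n^{-1/2})$ and $\bar\psi(\beta_0+t)=\bar\Psi-Dt+O_P(rR^{-1/2})+o_P(n^{-1/2})$.
\item[(b)] $n^{-1}\sum_{g,h}\|\Delta_{gh}(t)\|^2=O_P(r)$ and $G^{-1}\sum_g\|\bar\Delta_{g\cdot}(t)-E(\Delta(t)\mid U_g)\|^2=O_P(r/H)$, and likewise for columns.
\item[(c)] Let $A_1,A_2,A_3$ have columns $\bar\psi_{g\cdot}/G$, $\bar\psi_{\cdot h}/H$ and $\psi_{gh}/n$, so that $\hO_j=A_jA_j^\top$. Then $\|A_j(\beta_0+t)-A_j(\beta_0)\|_F=O_P(rR^{-1/2})+o_P(n^{-1/2})$.
\item[(d)] If $r\ge\lmax^{1/2}$, then $\inf_{\|t\|\ge r}\{-t^\top\bar\psi(\beta_0+t)/\|t\|\}\ge r\lambda_{\min}(D)-\|\bar\Psi\|-o_P(r)$.
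\end{enumerate}
\end{lemma}

\begin{proof}
Each coordinate of $\Delta(t)$ satisfies Lemma \ref{lem:max} with $B=C$ and $F=\|X\|\one\{|e|\le r\|X\|\}$, for which $EF^2\le Cr$. Also $m(\beta_0+t)=-Dt+O(r^2)$. This gives (a) and (b). Part (c) follows from (b) and $\|E(\Delta(t)\mid U,V)\|\le Cr$. The bound in (d) holds on the sphere $\|t\|=r$ by (a). It extends outward because $x\mapsto-u^\top\bar\psi(\beta_0+xu)$ is nondecreasing for each $u$.
\end{proof}

\begin{lemma}[The score at $\beta_0$]\label{lem:score}
Let Assumption \ref{as:lyap} hold, and define $\widetilde\eta(\beta)=n^{-1}\sup_{\|u\|=1}\|[u^\top\Omega^{-1/2}\psi_{gh}(\beta)]_{g,h}\|_{\mathrm{op}}$.
\begin{enumerate}
\item[(a)] $\hO_+(\beta_0)\asymp_P\Omega$ and $\liminf P(\beta_0\in\mathcal C_{3d/\alpha})\ge1-\alpha$.
\item[(b)] If $\eta\to0$, then $S\overset d\to\mathcal N(0,I)$ and $\Omega^{-1/2}\hO(\beta_0)\Omega^{-1/2}\overset P\to I$.
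\item[(c)] $\widetilde\eta(\beta_0)=O_P(\eta^{1/2}+R^{-1/4})$. If $\liminf\eta>0$, then $1/\widetilde\eta(\beta_0)=O_P(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\begin{equation}\label{eq:abw}
a_g=(G\Omega)^{-1/2}\Psi_g^{(\rI)},\qquad b_h=(H\Omega)^{-1/2}\Psi_h^{(\rII)},\qquad w_{gh}=(n\Omega)^{-1/2}\bigl(\Psi_{gh}^{(\rIII)}+\Psi_{gh}^{(\rIV)}\bigr),
\end{equation}
and $\Pi_3=Eww^\top$. Then $Eaa^\top+Ebb^\top+\Pi_3=I$ and $E\|a\|^4/G+E\|b\|^4/H\to0$. By \eqref{eq:floor}, $E(\|w\|^4\mid U,V)\le C$.

Let $\mathcal V=(V_h)_{h\le H}$, $\widetilde w_g=H^{-1/2}\sum_hw_{gh}$ and $z_g=a_g+\widetilde w_g$. Given $U_g$, the $w_{gh}$ are i.i.d.\ and centered, so $E\|z_g\|^4=o(G)$. Given $\mathcal V$, the $z_g$ are i.i.d.\ and centered; call their conditional variance $\Pi_1$. Put $S_1=G^{-1/2}\sum_gz_g$. Define $\Pi_2$ and $S_2$ symmetrically, and let $S_3=n^{-1/2}\sum_{g,h}w_{gh}$ and $S_b=H^{-1/2}\sum_hb_h$. Then
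\[
S=S_1+S_b=S_1+S_2-S_3 .
\]
We claim that
\begin{equation}\label{eq:Pi}
\Omega^{-1/2}\hO_j(\beta_0)\Omega^{-1/2}=\Pi_j+o_P(1),\qquad j=1,2,3 .
\end{equation}
For $j=1$, use $(G\Omega)^{-1/2}\bar\Psi_{g\cdot}=z_g+G^{-1/2}S_b$ and Chebyshev's inequality given $\mathcal V$. The case $j=2$ is symmetric. For $j=3$, the vector
\begin{equation}\label{eq:cell}
(n\Omega)^{-1/2}\Psi_{gh}=H^{-1/2}a_g+G^{-1/2}b_h+w_{gh}
\end{equation}
has bounded fourth moment. The average of its outer products has mean $\Pi_3+O(1/R)$ and variance $O(1/R)$.

(a) Let $\Pi=\Pi_1+\Pi_2+\Pi_3$, which is $O_P(1)$. The matrix $Q_1=E(\widetilde w_g\widetilde w_g^\top\mid\mathcal V)\succeq0$ has mean $\Pi_3$. So its range lies in that of $\Pi_3$, and $Q_1\preceq\operatorname{tr}(\Pi_3^\dagger Q_1)\Pi_3=O_P(1)\Pi_3$, where $\dagger$ denotes the pseudoinverse. Hence $Eaa^\top\preceq2\Pi_1+2Q_1\preceq O_P(1)\Pi$, and similarly for $Ebb^\top$. Thus $I\preceq O_P(1)\Pi$, and \eqref{eq:Pi} gives the first claim.

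Each $S_j$ lies almost surely in the range of $\Pi_j$. By Cauchy--Schwarz,
\[
S^\top\Pi^{-1}S\le\sum_{j=1}^3S_j^\top\Pi_j^\dagger S_j .
\]
The right side has mean at most $3d$. Since $\bar\Psi^\top\hO_+(\beta_0)^{-1}\bar\Psi=S^\top\Pi^{-1}S+o_P(1)$, Markov's inequality gives the second claim.

(b) Fix a unit vector $u$, and let $T$ be the integral operator with kernel $E(u^\top w\mid U,V)$. Then $\|T\|_{\mathrm{op}}\le\eta$ and $\|T\|_{\mathrm{HS}}\le1$, so $\|T^*T\|_{\mathrm{HS}}\le\eta$. With $k$ the kernel of $T^*T$, which is centered in each argument,
\begin{align*}
u^\top\Pi_1u={}&E(u^\top a)^2+\frac2{\sqrt H}\sum_h\{T^*(u^\top a)\}(V_h)\\
&+\frac1H\sum_hE\{(u^\top w_{1h})^2\mid V_h\}+\frac1H\sum_{h\ne h'}k(V_h,V_{h'}).
\end{align*}
The three random terms have variances at most $4\eta^2$, $C/H$ and $2\eta^2$. Hence $\Pi_1=Eaa^\top+\Pi_3+o_P(1)$, and likewise $\Pi_2=Ebb^\top+\Pi_3+o_P(1)$. With \eqref{eq:Pi} this proves the variance claim.

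For each $v\in\mathbb R^d$, Lyapunov's condition gives $E(e^{iv^\top S_1}\mid\mathcal V)=e^{-v^\top\Pi_1v/2}+o_P(1)$ and $Ee^{iv^\top S_b}=e^{-E(v^\top b)^2/2}+o(1)$. As $S_b$ is a function of $\mathcal V$, we obtain $Ee^{iv^\top S}\to e^{-\|v\|^2/2}$.

(c) Let $M_u=n^{-1/2}[u^\top w_{gh}]_{g,h}$. By \eqref{eq:cell} and a Frobenius bound, $\widetilde\eta(\beta_0)=\sup_u\|M_u\|_{\mathrm{op}}+O_P(R^{-1/2})$. Expand $E\operatorname{tr}\{(M_uM_u^\top)^2\}$ as an average over $(g,g',h,h')$. Terms with $g\ne g'$ and $h\ne h'$ equal $\|T^*T\|_{\mathrm{HS}}^2$. The others are bounded and form a fraction at most $2/R$. So $E\|M_u\|_{\mathrm{op}}^4\le\eta^2+C/R$. Summing over coordinate vectors gives the upper bound.

For the lower bound, choose $u,p,q$ attaining at least $\eta/2$ in the definition of $\eta$. The average of $p(U_g)q(V_h)u^\top w_{gh}$ has mean at least $\eta/2$. Its variance is $O(1/R)$ because $E(\|w\|^2\mid U,V)\le C$. This average is at most $\|M_u\|_{\mathrm{op}}(\overline{p^2}\,\overline{q^2})^{1/2}=O_P(1)\|M_u\|_{\mathrm{op}}$.
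\end{proof}

\begin{lemma}[Containment]\label{lem:contain}
Let Assumption \ref{as:smooth}(i)--(ii) hold. For all $K,\varepsilon>0$ there is an $M$ with $\liminf P(\mathcal C_K\subset\mathcal B_M)\ge1-\varepsilon$. If $\Gamma$ is fixed, Assumption \ref{as:smooth}(iii) also holds.
\end{lemma}

\begin{proof}
Since $X$ is bounded, $\hO_+(\beta)\preceq CR^{-1}I$ for all $\beta$. So $\|\bar\psi\|\le(CK/R)^{1/2}$ on $\mathcal C_K$. By Lemma \ref{lem:local}(d), for large $M_0$ the set $\mathcal C_K$ lies in the ball of radius $r=M_0R^{-1/2}$ around $\beta_0$ with limiting probability at least $1-\varepsilon/2$. All bounds below are uniform over $\beta=\beta_0+t$ in this ball and over $u\in\mathbb R^d$. Write $\|u\|_\beta^2=u^\top\Omega(\beta)u$, and recall that $\|u\|n^{-1/2}\le C\|u\|_\beta$.

The map $t\mapsto\psi^{(\rI)}(\beta_0+t)$ has $s+1$ bounded derivatives. Let $\chi(U)$ be an orthonormal basis in $L^2$ for the span of the coordinates of its Taylor coefficients of degree at most $s$. This vector is centered and has bounded dimension. For a nonrandom matrix $B(t)$,
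\[
\psi^{(\rI)}(\beta)=B(t)\chi(U)+\rho(U,t).
\]
The remainder $\rho$ is centered, vanishes at $t=0$, and is Lipschitz in $t$ with constant $Cr^s$. By Assumption \ref{as:smooth}(ii), $\|\rho\|\le Cr^{s+1}\le CH^{-1/2}$. Therefore
\begin{equation}\label{eq:B}
\|B(t)^\top u\|\le\{\Var u^\top\psi^{(\rI)}(\beta)\}^{1/2}+C\|u\|H^{-1/2}\le CG^{1/2}\|u\|_\beta .
\end{equation}
Now $\bar\chi=O_P(G^{-1/2})$, and Lemma \ref{lem:max}(a) gives $\sup_t\|\bar\rho(t)\|=O_P(n^{-1/2})$. So $|u^\top\bar\psi^{(\rI)}(\beta)|\le O_P(1)\|u\|_\beta$. The column component is symmetric. The other two components are $O_P(n^{-1/2})$ by their variances at $\beta_0$ and Lemma \ref{lem:max}. Hence
\begin{equation}\label{eq:ratio1}
|u^\top\{\bar\psi(\beta)-m(\beta)\}|\le O_P(1)\|u\|_\beta .
\end{equation}

Next write $\bar\psi_{g\cdot}(\beta)=m(\beta)+B(t)\chi(U_g)+\epsilon_g(\beta)$. The bound on $\rho$, a variance bound at $\beta_0$ and Lemma \ref{lem:local}(b) give $G^{-1}\sum_g\|\epsilon_g(\beta)\|^2=O_P(1/H)$. Also $G^{-1}\sum_g\|\chi(U_g)\|^2=O_P(1)$ and $\hO_3\preceq Cn^{-1}I$. With \eqref{eq:B} and its column version,
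\begin{equation}\label{eq:ratio2}
u^\top\hO_+(\beta)u\le6R^{-1}(u^\top m(\beta))^2+O_P(1)\|u\|_\beta^2 .
\end{equation}
For $\beta\in\mathcal C_K$ in the ball, \eqref{eq:ratio1} and \eqref{eq:ratio2} imply
\[
|u^\top m(\beta)|\le(6K/R)^{1/2}|u^\top m(\beta)|+O_P(1)\|u\|_\beta .
\]
Thus $\|\Omega(\beta)^{-1/2}m(\beta)\|=O_P(1)$ uniformly over such $\beta$, which proves the first claim.

If $\Gamma$ is fixed, $\chi$ is a fixed bounded function. Then \eqref{eq:B} gives $\|(G\Omega(\beta))^{-1/2}\psi^{(\rI)}(\beta)\|\le C$ on the ball, and likewise for columns. So $L(\beta)\le C/R$.
\end{proof}

\begin{lemma}[A contiguous path]\label{lem:tilt}
Let Assumption \ref{as:smooth} hold, and let $\beta_1\in\mathcal B_M$ be a nonrandom sequence. For each $\pi\in[0,1]$ there is a sequence of DGPs satisfying Assumptions \ref{as:ahk}--\ref{as:smooth}, with law $P_\pi$ and QR coefficient $\beta_\pi$, such that $P_0$ is the actual law, the coefficient at $\pi=1$ is the given $\beta_1$, and, for large $R$,
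\begin{equation}\label{eq:chi}
\int(dP_{\pi'}/dP_\pi)^2\,dP_\pi\le\exp\{C(\pi-\pi')^2\}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: reweighting rows and columns.} Define $a,b,w$ and $\Pi_3$ as in \eqref{eq:abw}, with $\psi(\beta_1)$ and $\Omega_*=\Omega(\beta_1)$ in place of $\Psi$ and $\Omega$. Choose positive $\varsigma\to0$ with $L(\beta_1)/\varsigma^2\to0$. Let $\widetilde a$ and $\widetilde b$ be the centered versions of $a\one\{\|a\|\le\varsigma\sqrt G\}$ and $b\one\{\|b\|\le\varsigma\sqrt H\}$. Then
\[
\Lambda:=Ea\widetilde a^\top+Eb\widetilde b^\top+\Pi_3=I+o(1),\qquad \theta:=-\Lambda^{-1}\Omega_*^{-1/2}m(\beta_1)=O(1).
\]
The functions
\[
p_\pi(U)=1+\pi G^{-1/2}\theta^\top\widetilde a,\qquad q_\pi(V)=1+\pi H^{-1/2}\theta^\top\widetilde b
\]
have mean one and tend to one uniformly. Expanding their product,
\begin{equation}\label{eq:resid}
\begin{aligned}
E[p_1q_1\psi(\beta_1)]&=m(\beta_1)+\Omega_*^{1/2}(\Lambda-\Pi_3)\theta+O(n^{-1/2})\\
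&=-\Omega_*^{1/2}\Pi_3\theta+O(n^{-1/2})=O(n^{-1/2}).
\end{aligned}
\end{equation}
The last step uses $\|\Omega_*^{1/2}\Pi_3\|\le Cn^{-1}\|\Omega_*^{-1/2}\|$ and \eqref{eq:floor}.

\emph{Step 2: reweighting cells.} We remove the residual \eqref{eq:resid} with a smooth weight. Put $\epsilon=y-X^\top\beta_1$, $\phi=\tanh\epsilon-E(\tanh\epsilon\mid X,U,V)$ and
\[
\mathcal J=E[p_1q_1\psi(\beta_1)\phi X^\top]=E\bigl[p_1q_1XX^\top\operatorname{Cov}(\one\{\epsilon>0\},\tanh\epsilon\mid X,U,V)\bigr].
\]
The covariance equals $E[(\tanh\epsilon-\tanh\epsilon')\one\{\epsilon>0\ge\epsilon'\}\mid X,U,V]$, where $\epsilon'$ is a conditionally independent copy. Let $f_*\le C$ be the conditional density of $\epsilon$ at zero. By the Lipschitz bound, the density is at least $f_*/2$ within distance $f_*/(2C)$ of zero. So the covariance is at least $f_*^5/C$. For a unit vector $u$, Jensen's inequality gives
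\[
E[(u^\top X)^2f_*^5]\ge\{E[(u^\top X)^2f_*]\}^5/\{E(u^\top X)^2\}^4\ge1/C,
\]
because $E[f_*XX^\top]=D+o(1)$. Hence $\mathcal J\succeq I/C$, and $\zeta:=-\sqrt n\,\mathcal J^{-1}E[p_1q_1\psi(\beta_1)]=O(1)$. Put $k_\pi=1+\pi n^{-1/2}\phi X^\top\zeta$.

Under $P_\pi$, draw the $U_g$ with density $p_\pi$ and the $V_h$ with density $q_\pi$. Keep the cells conditionally independent, keep the law of $X$ given $(U,V)$, and multiply the conditional density of $y$ by $k_\pi$. This is a law for large $R$, since $k_\pi>0$ and $E(k_\pi\mid X,U,V)=1$. By the choice of $\zeta$, the score $\psi(\beta_1)$ has mean zero under $P_1$.

Each row, column and cell contributes to the left side of \eqref{eq:chi} a factor of at most $1+C(\pi-\pi')^2/N$, with $N=G$, $H$ and $n$ respectively. Integrating the cells first proves \eqref{eq:chi} for the joint law of the data and the latent effects, and hence for the data.

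\emph{Step 3: the assumptions under $P_\pi$.} Assumption \ref{as:ahk} holds after quantile transformations. The bounds on $X$ and on the conditional density and its $s$ derivatives are preserved, because $\tanh$ has bounded derivatives. They imply Assumption \ref{as:mom}(ii)--(iii).

The mean score under $P_\pi$ satisfies $m_\pi(\beta)=m(\beta)+O(R^{-1/2})$ uniformly in $\beta$. So $t^\top m_\pi(\beta_0+t)<0$ on a sphere of radius $O(R^{-1/2})$. As $-m_\pi$ is the gradient of a convex function, it has a zero $\beta_\pi$ inside that sphere. The Jacobian matrix of $-m_\pi$ there is $D+o(1)$. Thus the zero is unique and Assumption \ref{as:mom} holds.

It remains to check Assumption \ref{as:smooth}(iii), which includes Assumption \ref{as:lyap}. Let $\|\beta-\beta_0\|=O(R^{-1/2})$. Since $E|q_\pi-1|=O(H^{-1/2})$ and $k_\pi=1+O(n^{-1/2})$, the row component under $P_\pi$ is
\[
\psi_\pi^{(\rI)}(\beta)=\psi^{(\rI)}(\beta)-E_\pi\psi^{(\rI)}(\beta)+O(H^{-1/2}),
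\]
uniformly in $U$ and $\beta$. The column component is symmetric. As $1/2\le p_\pi,q_\pi\le2$, we get $\Omega(\beta)\preceq C\Omega_\pi(\beta)+Cn^{-1}I\preceq C\Omega_\pi(\beta)$, by \eqref{eq:floor} under $P_\pi$. The last display then gives $L_\pi(\beta)\le C\{L(\beta)+1/R\}$, which tends to zero uniformly.
\end{proof}

\section{Proof of Proposition \ref{prop:sharp}}\label{app:prop}

\paragraph{Step 1: The data-generating process.}
Let $k=d-1$ and $\mu=4(k\gamma G/H)^{1/2}\le1$. Each row carries independent random signs $\xi_g^\circ=(\xi_{g1},\dots,\xi_{gk})^\top$, and we put $\xi_{gd}=k^{-1}\sum_{j\le k}\xi_{gj}$. Let $\varrho_j=1/2$ for $j\le k$ and $\varrho_d=0$. Let the $X_{gh}$ be i.i.d.\ uniform on the $d$ coordinate vectors. Let the $\varepsilon_{gh}$ be i.i.d.\ with a smooth, symmetric, compactly supported density equal to $1/8$ on $[-3,3]$. The three families are independent. When $X_{gh}$ is the $j$th coordinate vector, set
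\[
y_{gh}=\frac{\varepsilon_{gh}-\mu\xi_{gj}}{1+\varrho_j\xi_{gj}} .
\]
For $\max_j|\beta_j|\le1$, the $j$th coordinate of the score satisfies
\begin{equation}\label{eq:ex}
E\{\psi_{gh,j}(\beta)\mid U_g\}=-\frac{(1+\varrho_j\xi_{gj})\beta_j+\mu\xi_{gj}}{8d}.
\end{equation}
So the conditional median is zero, $\beta_0=0$, $D=I/(8d)$ and $\eta=0$. Moreover,
\[
\sigma_\rI^2=\frac{\mu^2}{64d^2}E\xi\xi^\top,\qquad \sigma_\rIV^2=\frac I{4d}-\sigma_\rI^2,\qquad n\Omega=(H-1)\sigma_\rI^2+\frac I{4d}.
\]
The matrix $E\xi\xi^\top$ has eigenvalues $d/k$, then $1$ with multiplicity $k-1$, and $0$. Its null vector is $c=(1/k,\dots,1/k,-1)^\top$. Hence $\kappa=1+(H-1)\mu^2/(16k)$ and $\kappa/R\to\gamma$. The vector $(G\Omega)^{-1/2}\Psi^{(\rI)}$ is bounded, and Assumptions \ref{as:ahk}--\ref{as:lyap} hold. Put $\sigma_c=(c^\top\Sigma c)^{1/2}=4d/\sqrt{kn}$, and note that $\mu/(2kG)=a\sigma_c$.

\paragraph{Step 2: The estimator.}
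By \eqref{eq:foc}, \eqref{eq:ex} and Lemma \ref{lem:local}(a), $(1+\varrho_j\bar\xi_j)\hb_j=-\mu\bar\xi_j+8d\bar\Psi_j^{(\rIV)}+o_P(n^{-1/2})$. Since $\mu/G\asymp n^{-1/2}$,
\begin{equation}\label{eq:exb}
\hb_j=-\mu\bar\xi_j+\mu\varrho_j\bar\xi_j^{\,2}+8d\bar\Psi_j^{(\rIV)}+o_P(n^{-1/2}).
\end{equation}
Define the invertible linear map $\mathcal Lx=(-\sqrt Gx_1/\mu,\dots,-\sqrt Gx_k/\mu,\ c^\top x/\sigma_c)^\top$. The formula for $\Omega$ gives $\mathcal L\Sigma\mathcal L^\top\to I$. Let $Z_G=\sqrt G\,\bar\xi^\circ$, which converges in law to $Z\sim\mathcal N(0,I_k)$, and put $Q=\|Z\|^2$. Given the rows, the $c^\top\Psi_{gh}^{(\rIV)}$ are independent, bounded and centered, with variance $\|c\|^2/(4d)$. So $8dc^\top\bar\Psi^{(\rIV)}/\sigma_c$ converges, jointly with $Z_G$, to an independent $N\sim\mathcal N(0,1)$. As $c^\top\bar\xi=0$, \eqref{eq:exb} gives
\[
\mathcal L\hb\overset d\to(Z^\top,\ N+aQ)^\top .
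\]
This proves the first limit.

\paragraph{Step 3: The variance estimator.}
The matrix $\hD$ is diagonal. By the bound on the fourth component in Appendix \ref{app:D}, $8d\hD_{jj}=1+\varrho_j\bar\xi_j+o_P(G^{-1/2})$. Put $\epsilon_g=\bar\Psi_{g\cdot}^{(\rIV)}$. Lemma \ref{lem:local}(b), \eqref{eq:ex} and \eqref{eq:exb} give
\[
[\hD^{-1}\bar\psi_{g\cdot}(\hb)]_j=-\mu\{\xi_{gj}(1-2\varrho_j\bar\xi_j)-\bar\xi_j\}+8d\epsilon_{gj}+o_P(H^{-1/2}),
\]
where the remainder is measured in root mean square over $g$. In the same sense,
\[
G^{-1/2}\mathcal L\hD^{-1}\bar\psi_{g\cdot}(\hb)=\bigl(\xi_g^{\circ\top},\ 2aZ_G^\top\xi_g^\circ+\nu_g\bigr)^\top+o_P(1),\qquad \nu_g=\frac{8dc^\top\epsilon_g}{\sigma_c\sqrt G}.
\]
The vectors $(\xi_g^\circ,\nu_g)$ are i.i.d.\ and centered, with identity variance and bounded fourth moments. Therefore, jointly with Step 2,
\begin{equation}\label{eq:exS}
\mathcal L\hD^{-1}\hO_1(\hb)\hD^{-1}\mathcal L^\top\overset d\to\begin{pmatrix}I_k&2aZ\\2aZ^\top&1+4a^2Q\end{pmatrix}.
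\end{equation}

For columns, $\bar\Psi^{(\rI)}+m(\hb)=O_P(n^{-1/2})$ by \eqref{eq:exb}. Lemma \ref{lem:local}(b) then gives $\bar\psi_{\cdot h}(\hb)=\bar\Psi_{\cdot h}^{(\rIV)}+o_P(G^{-1/2})$ in root mean square over $h$. By Chebyshev's inequality given the rows, $n\hO_2(\hb)=\sigma_\rIV^2+o_P(1)$. Also $n\hO_3(\hb)=I/(4d)+o_P(1)$. So $n\{\hO_2(\hb)-\hO_3(\hb)\}=-\sigma_\rI^2+o_P(1)$. The first $k$ rows of $n^{-1/2}\mathcal L\hD^{-1}$ vanish in the limit. Its last row converges to a multiple of $c^\top$, and $\sigma_\rI^2c=0$. Hence $\mathcal L\hS\mathcal L^\top$ also has the limit \eqref{eq:exS}.

This limit is positive definite, so an eigenvalue correction would make no difference asymptotically. Its last diagonal entry gives the limit of the $t$-ratio. Its Schur complement is one, so the Wald statistic converges to $Q+(N+aQ-2aQ)^2$. This completes the proof.

\paragraph{The second term in \eqref{eq:rate}.}
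Take the same model with $\mu=1$, $G=o(H)$ and $H$ at most polynomial in $G$. The DGP is fixed, so Assumption \ref{as:smooth} holds. Put $x=G^{-1/2}$ and $\beta_j=-x/(1+\varrho_jx)$. By \eqref{eq:ex}, $m(\beta)=-xE[\psi^{(\rI)}(\beta)\sum_{j\le k}\xi_j]$. Cauchy--Schwarz gives $\beta\in\mathcal B_{\sqrt d}$, while $c^\top\beta=x^2/(2+x)$. By Theorem \ref{thm:opt}, the optimal length has order exactly $1/G$, although $\sigma_c\asymp(GH)^{-1/2}$.

\begin{thebibliography}{99}
\bibitem{HLa} Hounyo, U. and J. Lin (2026a). A two-way cluster-robust variance estimator for quantile regression. arXiv:2602.16376. Comparisons are with the main text; we have not seen the Internet Appendix, which is said to relax Assumption 2 coordinatewise.
\end{thebibliography}

\end{document}
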